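\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathbf{j}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{Exact gain threshold and sharp transient bounds for scalable second-order consensus of hierarchical groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical group is a network of double integrators on a directed acyclic graph with a spanning tree, to which reverse edges are added. Suppose that the numbers of neighbors and the edge weights are bounded, and let $\mu$ be the resulting bound on the weighted in-degree. Wang, Liu, Xiao, Xi and Zheng proved that the absolute velocity protocol with common gains $\alpha,\beta$ reaches consensus on every such fixed graph if $\beta^2/\alpha>2\mu$. We show that the exact condition is $\beta^2/\alpha\ge 2\mu$, and we determine the worst transient throughout this range. With $\varepsilon=1-2\alpha\mu/\beta^2\ge0$, the largest amplification of the maximal disagreement among $n$ agents is of order $\min\{n^{1/4},\varepsilon^{-1/4}\}$. If reverse edges are forbidden, it is of order $\min\{n^{1/8},\varepsilon^{-1/4}\}$. The constants depend only on the bounds on neighbors and weights. The first upper bound holds, with an absolute constant, on every directed graph of weighted in-degree at most $\mu$.
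\end{abstract}

\section{Introduction}\label{sec:1}

Many animal groups are ranked, and information in them travels mostly from the top down \cite{Nagy}. Such a group is modeled by a directed acyclic graph (DAG), and reports from lower to higher ranks are modeled by \emph{reverse edges} \cite{Zhang}. Reverse edges create directed cycles, and these can destroy second-order consensus \cite{Yu}. Moreover, gains that work in a small network may fail in a large one \cite{Tegling}.

Wang et al.\ \cite{Wang} asked whether one pair of gains can serve all hierarchical groups with bounded numbers of neighbors and bounded weights. They proved that the answer is no for the relative velocity protocol and yes for the absolute velocity protocol. For the latter it suffices that $\beta^2/\alpha>2\mu$, where $\mu$ bounds the weighted in-degree. The same threshold is classical for a uniform directed ring \cite{Bando}, and size-independent conditions for other ring digraphs appear in \cite{Parsegov}. These results locate eigenvalues. Since the system matrix can be far from normal, eigenvalues do not tell how far the agents of a large group move apart before they agree.

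Transient bounds are available in other settings. For unidirectional chains they belong to the theory of string stability; see, e.g., \cite{Klinge}. Paunonen and Seifert \cite{PS1,PS2} proved boundedness for infinite chains, in particular when the characteristic function is completely monotonic. For the present agents this means $\beta^2/\alpha\ge4\mu$. Hansson and Tegling \cite{Hansson} obtained size-independent bounds for a different protocol, serial consensus. Closest in technique is the maximum-norm theory of difference schemes \cite{Thomee,Hedstrom,BTW}, where the norm of $t$ steps of the Lax--Wendroff scheme grows like $t^{1/8}$. We borrow that technique for estimates in time. It concerns an infinite lattice, however, and at the critical gain it gives no bound in terms of the number of agents.

This article strengthens the main theorem of \cite{Wang} to a sharp quantitative statement, under the same assumptions. Put $\varepsilon=1-2\alpha\mu/\beta^2$. There are three contributions.
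\begin{itemize}
\item When reverse edges are allowed, we find exactly which gains give consensus on all admissible graphs, for any combination of absolute and relative velocity feedback (Theorem~\ref{th:1}). The positive and negative results of \cite{Wang} quoted above are special cases.
\item For the absolute velocity protocol with $\varepsilon\ge0$ and reverse edges allowed, the worst amplification of disagreement among $n$ agents has order $\min\{n^{1/4},\varepsilon^{-1/4}\}$ (Theorem~\ref{th:2}). This is the main result. Its principal new ingredient is an inequality for functions of an arbitrary $n\times n$ stochastic matrix (Lemma~\ref{lem:3}).
\item For the same protocol with $\varepsilon\ge0$ and no reverse edges, the order is $\min\{n^{1/8},\varepsilon^{-1/4}\}$ (Theorem~\ref{th:3}). Thus at $\varepsilon=0$ reverse edges double the growth exponent.
\end{itemize}

Section~\ref{sec:2} collects the graph model and the classical tools. Section~\ref{sec:3} states the problem, Section~\ref{sec:4} contains the results and proofs, and Section~\ref{sec:5} concludes.

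\medskip
\noindent\textbf{Notations}: The imaginary unit is $\ii$, the all-one vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector. For a real vector $y$, $|y|$ is the Euclidean norm and $\osc y=\max_iy_i-\min_iy_i$. The maximum norm and its induced matrix norm are $\|\cdot\|_\infty$, and $\|\cdot\|_F$ is the Frobenius norm. For $f(z)=\sum_{k\ge0}c_kz^k$ we put $\|f\|_W=\sum_k|c_k|$. This norm is submultiplicative. For a $2\pi$-periodic function, $\|\cdot\|_2$ is the normalized $L^2$ norm. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ with an absolute constant $C$. We use the convention $1/0=\infty$.

\section{Preliminaries}\label{sec:2}

A weighted directed graph $\cG$ on $\{1,\dots,n\}$, $n\ge3$, is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, we say that $i$ \emph{listens to} $j$. The weighted in-degree of $i$ is $\sum_ja_{ij}$, and the Laplacian is defined by $(\cL y)_i=\sum_ja_{ij}(y_i-y_j)$.

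\begin{definition}[\cite{Wang}]
Let $i$ listen to $j$. If $j<i$, then $j$ is a \emph{superior neighbor} of $i$. If $j>i$, then $j$ is an \emph{inferior neighbor} of $i$ and the edge is a \emph{reverse edge}. We call $\cG$ a \emph{mixed graph} if the DAG left after deleting the reverse edges has a spanning tree, that is, if every $i\ge2$ has a superior neighbor.
\end{definition}

Fix integers $\zeta\ge1$, $\xi\ge0$ and numbers $\bar a,\bar a_r>0$.

\begin{assumption}[\cite{Wang}]\label{as:1}
Each vertex has at most $\zeta$ superior neighbors, with weights at most $\bar a$, and at most $\xi$ inferior neighbors, with weights at most $\bar a_r$.
\end{assumption}

Let $\cM_n$ be the set of mixed graphs on $n$ vertices that satisfy Assumption~\ref{as:1}, and put
\[
\mu=\zeta\bar a+\xi\bar a_r,\qquad P=I-\cL/\mu .
\]
Whenever all weighted in-degrees are at most $\mu$, the matrix $P$ is row stochastic, and so
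\begin{equation}\label{eq:W}
\|f(P)\|_\infty\le\|f\|_W .
\end{equation}
If the graph has a spanning tree, then $1$ is an algebraically simple eigenvalue of $P$ \cite{Ren}.

We use three classical inequalities.
\begin{itemize}
\item \emph{Carlson--Beurling} (see \cite{BTW}). The Fourier coefficients of a $2\pi$-periodic $C^1$ function $g$ satisfy $\sum_k|\hat g_k|\lesssim\|g\|_2+(\|g\|_2\|g'\|_2)^{1/2}$.
\item \emph{Van der Corput} \cite[Ch.~VIII]{Stein}. If $\Phi$ is real and smooth, $|\Phi''|\ge\lambda>0$ on a compact interval, and $\psi\in C^1$, then on that interval $|\int e^{\ii\Phi}\psi|\lesssim\lambda^{-1/2}(\sup|\psi|+\int|\psi'|)$.
\item \emph{Von Neumann} \cite{vN}. If a matrix $T$ has spectral norm at most $1$ and $F$ is analytic near the closed unit disc, then the spectral norm of $F(T)$ is at most $\max_{|z|\le1}|F(z)|$.
\end{itemize}

\section{Problem statement}\label{sec:3}

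The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$ on a fixed graph, with
\begin{equation}\label{eq:prot}
u=-\alpha\cL x-\beta v-\kappa\cL v,\qquad \alpha>0,\quad\beta,\kappa\ge0,\quad\beta+\kappa>0 .
\end{equation}
The case $\kappa=0$ is the \emph{absolute velocity protocol}, and the case $\beta=0$ is the \emph{relative velocity protocol}. Second-order consensus means that $\osc x(t)\to0$ and $\osc v(t)\to0$ for all initial states. In the spirit of \cite{Wang}, we call the gains \emph{completely scalable} if they give consensus on every graph in $\bigcup_n\cM_n$.

Complete scalability says nothing about the size of the transient. We measure it as follows.

\begin{definition}[Transient amplification]
For the absolute velocity protocol, let $D(t)=\osc x(t)+\beta^{-1}\osc v(t)$ and
\[
\Gamma(\cG)=\sup_{D(0)>0}\ \sup_{t\ge0}\frac{D(t)}{D(0)},\qquad \Gamma_n=\sup_{\cG\in\cM_n}\Gamma(\cG).
\]
\end{definition}

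The factor $\beta^{-1}$ gives the two terms the same unit. Clearly $\Gamma(\cG)\ge1$. Our aim is to find all completely scalable gains, and the order of $\Gamma_n$ jointly in $n$ and in the margin $\varepsilon=1-2\alpha\mu/\beta^2$.

\section{Main results}\label{sec:4}

\subsection{The exact gain region}

A directed ring with weights $\mu$ violates Assumption~\ref{as:1}. The next lemma shows that an admissible graph can imitate such a ring except at one place. All our lower bounds use this graph.

\begin{lemma}\label{lem:1}
Let $m=\lfloor n/(\zeta+\xi)\rfloor\ge2$. Put $p=\min\{\bar a,\bar a_r\}/\mu$ if $\xi\ge1$, and $p=0$ if $\xi=0$. Define the $m\times m$ stochastic matrix $\hat P$ by
\[
(\hat Py)_j=y_{j+1}\quad(j<m),\qquad(\hat Py)_m=(1-p)y_m+py_1 .
\]
There are a graph in $\cM_n$ and a surjection $\ell:\{1,\dots,n\}\to\{1,\dots,m\}$ such that $P(y\circ\ell)=(\hat Py)\circ\ell$ for all $y\in\mathbb C^m$.
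\end{lemma}

\begin{proof}
Split $1,\dots,n$, in increasing order, into consecutive blocks
\[
\mathcal A_m,\dots,\mathcal A_1,\ \mathcal C,\ \mathcal B_1,\dots,\mathcal B_m ,
\]
where each $\mathcal A_j$ has $\zeta$ vertices, each $\mathcal B_j$ has $\xi$ vertices, and $\mathcal C$ holds the rest. Define the layer by $\ell=j$ on $\mathcal A_j\cup\mathcal B_j$ and $\ell=1$ on $\mathcal C$.

For $j<m$, every vertex of layer $j$ listens to all of $\mathcal A_{j+1}$ with weight $\bar a$ and to all of $\mathcal B_{j+1}$ with weight $\bar a_r$. These are $\zeta$ superior and $\xi$ inferior neighbors, of total weight $\mu$. Every vertex of $\mathcal A_m\setminus\{1\}$ listens to vertex $1$ with weight $\bar a$. If $\xi\ge1$, every vertex of layer $m$ also listens to one vertex of $\mathcal A_1$ with weight $p\mu$. That vertex is an inferior neighbor for $\mathcal A_m$ and a superior neighbor for $\mathcal B_m$.

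Assumption~\ref{as:1} holds, and every $i\ge2$ has a superior neighbor. Edges inside a layer contribute nothing to $\cL(y\circ\ell)$, so the identity follows.
\end{proof}

\begin{theorem}\label{th:1}
Let $\xi\ge1$. The gains in \eqref{eq:prot} are completely scalable if and only if
\begin{equation}\label{eq:region}
\beta^2+2\mu\beta\kappa\ge2\alpha\mu .
\end{equation}
If \eqref{eq:region} fails, then for every sufficiently large $n$ some graph in $\cM_n$ has a solution with $\osc x(t)$ unbounded.
\end{theorem}

\begin{proof}
On $\mathbb C^n/\mathbb C\mathbf 1$ the eigenvalues $z$ of $P$ satisfy $|z|\le1$ and $z\ne1$. Consensus holds exactly when, for each of them, both roots of
\begin{equation}\label{eq:char}
s^2+\beta s+\mu(1-z)(\alpha+\kappa s)=0
\end{equation}
have negative real part. Let
\[
q(s)=\mu(\alpha+\kappa s),\qquad d(s)=s^2+\beta s+q(s),\qquad H=q/d .
\]
The polynomial $d$ is Hurwitz, so for $\re s\ge0$ equation \eqref{eq:char} reads $zH(s)=1$. For real $\omega$,
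\[
|d(\ii\omega)|^2-|q(\ii\omega)|^2=\omega^4+(\beta^2+2\mu\beta\kappa-2\alpha\mu)\omega^2 .
\]
Under \eqref{eq:region}, the maximum principle gives $|H(s)|<1$ for $\re s\ge0$, $s\ne0$. Since $H(0)=1$ and $z\ne1$, consensus follows.

If \eqref{eq:region} fails, then $|H(\ii\omega)|>1$ for some $\omega$. As $H$ vanishes at infinity, there is $s_0$ with $\re s_0>0$ and $|H(s_0)|=1$. Write $z_0=1/H(s_0)=e^{\ii\theta_0}$. We have $z_0\ne1$ because $s_0^2+\beta s_0\neq0$.

The vector $(1,z,\dots,z^{m-1})^\top$ is an eigenvector of $\hat P$ with eigenvalue $z$ whenever
\begin{equation}\label{eq:ring}
z^{m-1}(z-1+p)=p .
\end{equation}
Since $|z_0-1+p|\ge p>0$, the function $(z_0e^u-1+p)/p$ has an analytic logarithm $\Lambda(u)$ near $u=0$. Choose integers $k_m$ with $2\pi k_m/(m-1)\to\theta_0$. Then $z=z_0e^u$ solves \eqref{eq:ring} if
\[
u+\frac{\Lambda(u)}{m-1}+\ii\Big(\theta_0-\frac{2\pi k_m}{m-1}\Big)=0 .
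\]
By Rouch\'e's theorem, this equation has solutions $u_m\to0$. Hence the matrices $P$ of Lemma~\ref{lem:1} have eigenvalues $z_m\to z_0$. For large $m$ we have $z_m\ne1$, and \eqref{eq:char} has a root near $s_0$. The real or imaginary part of the corresponding mode has unbounded $\osc x(t)$.
\end{proof}

\begin{remark}
For $\beta=0$, condition \eqref{eq:region} never holds, which recovers \cite[Theorem~2]{Wang}. For $\kappa=0$ it reads $\varepsilon\ge0$, which sharpens \cite[Theorem~1]{Wang}. The sufficiency argument is the standard frequency-domain one; compare \cite{Fax,Klinge}. The point of the theorem is that the condition is necessary within Assumption~\ref{as:1}.
\end{remark}

\subsection{Estimates for the transition matrix}

From now on $\kappa=0$ and $\varepsilon\ge0$. Put $\gamma=\alpha\mu/\beta^2=(1-\varepsilon)/2$ and $w=v/\beta$. We use $\alpha\mu t/\beta$ as the new time and call it $t$ again, which does not change $\Gamma$. Then
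\begin{equation}\label{eq:scaled}
\dot x=w/\gamma,\qquad\dot w=(P-I)x-w/\gamma .
\end{equation}
The four blocks of the transition matrix are $f(P)$, where $f(z)=\sum_{k\ge0}c_kz^k$ runs through the entries of
\begin{equation}\label{eq:f}
\exp\left(t\begin{bmatrix}0&1/\gamma\\z-1&-1/\gamma\end{bmatrix}\right).
\end{equation}
Each $f$ is entire with real coefficients. Since $f(P)\mathbf 1=f(1)\mathbf 1$, we have $\osc(f(P)y)\le\|f(P)\|_\infty\osc y$. Therefore
\begin{equation}\label{eq:red}
\Gamma(\cG)\le2\sup_{t,f}\|f(P)\|_\infty .
\end{equation}

Two cases are immediate. If $\varepsilon\ge1/2$, the well-known substitution $\hat x=x+2w$ gives
\[
2\gamma\dot x=\hat x-x,\qquad2\gamma\dot{\hat x}=(1-4\gamma)x+4\gamma Px-\hat x .
\]
This system has nonnegative off-diagonal coefficients and zero row sums, so $\|(x,\hat x)\|_\infty$ does not increase. If $\varepsilon\le1/2$, the matrix of \eqref{eq:scaled} has norm $O(1)$. Hence
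\begin{equation}\label{eq:easy}
\|f(P)\|_\infty\lesssim1\qquad\text{if }\varepsilon\ge1/2\text{ or }t\le8 .
\end{equation}

For the remaining cases we use the low-pass filters
\[
h_a(z)=\frac a{1+a-z}=\sum_{k\ge0}\frac{a\,z^k}{(1+a)^{k+1}},\qquad0<a\le1 .
\]
They satisfy $\|h_a\|_W=1$. For $|z|\le1$,
\begin{equation}\label{eq:h}
\max\{a,|1-z|\}\le|1+a-z|\le2\max\{a,|1-z|\},
\end{equation}
so $|h_a(z)|\le1$ and $|1-h_a(z)|\le1$. The next lemma adapts the Fourier method of \cite{Thomee,Hedstrom,BTW}, with constants uniform in $\varepsilon$.

\begin{lemma}\label{lem:2}
Let $0\le\varepsilon\le1/2$, $t\ge8$, $N=\lfloor t\rfloor$ and $K=\lfloor t/4\rfloor$. Let $f$ be an entry of \eqref{eq:f}, and put
\[
\tilde f(z)=\sum_{|k-N|<K}\Big(1-\frac{|k-N|}K\Big)c_kz^k .
\]
\begin{enumerate}
\item[(a)] $\|f\|_W\lesssim\min\{t^{1/8},\varepsilon^{-1/4}\}$.
\item[(b)] $\sum_k\min\{1,|k-N|/R\}\,|c_k|\lesssim R^{-1/2}t^{3/8}$ for $R\ge1$. In particular, $\|f-\tilde f\|_W\lesssim1$.
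\item[(c)] $\|f(z)h_\eta(rz)\|_W\lesssim(1+\eta t^{1/2})^{1/2}$ for $\eta,r\in(0,1]$.
\item[(d)] Only powers $z^k$ with $3K\le k\le6K$ occur in $\tilde f$. For $|z|=1$, we have $|\tilde f(z)|\lesssim1$ and $|(1-z)\tilde f(z)|\lesssim t^{-1/4}$.
\item[(e)] There are absolute constants $t_0,C_0>0$ with the following property. If $f$ is the upper left entry and $t_0\le t\le\varepsilon^{-2}$, then some $y:\mathbb R\to[-1,1]$ with $|y'|\le t^{-1/4}$ satisfies $\sum_kc_ky(k)\ge t^{1/8}/C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z=e^{\ii\theta}$, the eigenvalues of the $2\times2$ matrix in \eqref{eq:f} solve $1+s+\gamma s^2=e^{\ii\theta}$. They are
\[
s_\pm(\theta)=\frac{-1\pm\sqrt{1+4\gamma(e^{\ii\theta}-1)}}{2\gamma},\qquad|\theta|<\pi ,
\]
with the principal square root. Since $1/4\le\gamma\le1/2$, the radicand has modulus at least $1$, and it avoids the negative real axis. Therefore
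\[
f(e^{\ii\theta})=A_+(\theta)e^{ts_+(\theta)}+A_-(\theta)e^{ts_-(\theta)},
\]
where $A_\pm$ do not depend on $t$, and $s_\pm$, $A_\pm$ and their first four derivatives are $O(1)$. For the upper left entry, $A_+=-s_-/(s_+-s_-)$, so $A_+(0)=1$. Also $\re s_-\le-1$. Comparing Taylor coefficients gives
\begin{equation}\label{eq:taylor}
s_+(\theta)=\ii\theta-\frac\varepsilon2\theta^2-\ii b\theta^3+O(\theta^4),\qquad b=\frac{1-3\varepsilon+3\varepsilon^2}6\ge\frac1{24},
\end{equation}
and this expansion may be differentiated twice.

Write $s_+=\sigma+\ii\omega$. Expanding the square shows that
\[
1=|1+s_++\gamma s_+^2|^2=1+2\sigma(1+\gamma\sigma)+\varepsilon\omega^2+(\sigma+\gamma|s_+|^2)^2 .
\]
As $1+\gamma\sigma\ge1/2$, we get $\sigma\le0$ and $\varepsilon\omega^2+(\sigma+\gamma|s_+|^2)^2\le2|\sigma|$. Together with $\sigma^2\lesssim|\sigma|$, this gives $\varepsilon|s_+|^2+|s_+|^4\lesssim|\sigma|$. Moreover, $|\theta|\lesssim|e^{\ii\theta}-1|\lesssim|s_+|$. Hence $\varepsilon\theta^2+\theta^4\lesssim|\sigma|$.

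Let $g(\theta)=e^{-\ii N\theta}f(e^{\ii\theta})$, a smooth periodic function. By \eqref{eq:taylor}, $s_+'-\ii=O(\varepsilon|\theta|+\theta^2)$. So, with a small absolute $c>0$ and $E(\theta)=e^{-ct(\varepsilon\theta^2+\theta^4)}$, we have on $[-\pi,\pi]$
\begin{equation}\label{eq:g}
|g|\lesssim E,\qquad|g'|\lesssim(1+t\varepsilon|\theta|+t\theta^2)E\lesssim t^{1/2}e^{-ct\theta^4/2}.
\end{equation}

(a) Put $\Delta=\min\{t^{-1/4},(\varepsilon t)^{-1/2}\}$. By \eqref{eq:g}, $\|g\|_2^2\lesssim\Delta$ and $\|g'\|_2^2\lesssim\Delta+t^2\varepsilon^2\Delta^3+t^2\Delta^5$. Thus
\[
\|g\|_2^2\|g'\|_2^2\lesssim1+t\Delta^2=1+\min\{t^{1/2},1/\varepsilon\},
\]
and the Carlson--Beurling inequality gives (a).

(b) By Cauchy--Schwarz and Parseval, the sum is at most
\[
\Big(\sum_{k\ne0}\min\{k^{-2},R^{-2}\}\Big)^{1/2}\|g'\|_2\lesssim R^{-1/2}t^{3/8}.
\]
The choice $R=K$ gives the second claim.

(c) Let $B(\theta)=h_\eta(re^{\ii\theta})$. Parseval gives $\|B\|_2^2\lesssim\eta$ and $\|B'\|_2^2\lesssim1/\eta$. By \eqref{eq:g}, $\|gB\|_2\lesssim\eta^{1/2}$ and $\|(gB)'\|_2\lesssim(t\eta)^{1/2}+\eta^{-1/2}$. Apply the Carlson--Beurling inequality.

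(d) The first claim follows from $4K\le N\le4K+3$ and $K\ge2$. The function $e^{-\ii N\theta}\tilde f(e^{\ii\theta})$ is a Fej\'er mean of $g$, and the Fej\'er kernel is $O(\min\{K,K^{-1}\theta^{-2}\})$. So on the unit circle
\[
|f-\tilde f|\lesssim\frac{\log K}K\sup|g'|\lesssim t^{-1/4}.
\]
Finally, \eqref{eq:g} gives $|f|\lesssim1$ and $|(1-z)f|\lesssim t^{-1/4}$ there.

(e) Here $\Delta=t^{-1/4}$. Define
\[
Y(u)=\re\int_\Delta^{2\Delta}e^{\ii(u\theta-t\omega(\theta))}\,d\theta .
\]
If $t_0$ is large, \eqref{eq:taylor} gives $|\omega''|\ge\Delta/8$ on $[\Delta,2\Delta]$. Van der Corput's inequality yields $|Y|\lesssim(t\Delta)^{-1/2}=\Delta^{3/2}$ and $|Y'|\lesssim\Delta^{5/2}$. On the same interval $\re A_+\ge1/2$ and $t|\sigma|\lesssim t\varepsilon\Delta^2+t\Delta^4\le2$. Hence
\[
\sum_kc_kY(k)=\re\int_\Delta^{2\Delta}f(e^{\ii\theta})e^{-\ii t\omega}\,d\theta=\int_\Delta^{2\Delta}\big(e^{t\sigma}\re A_++O(e^{-t})\big)\,d\theta\gtrsim\Delta .
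\]
Take $y=Y/(C\Delta^{3/2})$ with a large absolute constant $C$.
\end{proof}

At $\varepsilon=0$, the bound in (a) grows without limit in $t$, and by (e) it is sharp. The next lemma uses the finite number of agents to stop this growth. Its proof treats each vertex separately, on the time scale at which the Markov chain returns to it.

\begin{lemma}\label{lem:3}
Let $P$ be any $n\times n$ stochastic matrix, let $K\ge2$ be an integer, and put $Q=(1-1/K)P$. Let $\delta,\eta\in(0,1]$, and let $\varphi$ be a real polynomial with $|\varphi|\le1$ on the closed unit disc. Then
\[
\big\|Q^{2K}h_\delta(Q)\big(I-h_\eta(Q)\big)\varphi(Q)\big\|_\infty^2\lesssim n\delta+\frac{n\log(1+1/\delta)}{K\eta^2}.
\]
\end{lemma}

\begin{proof}
Fix a row index $i$ and a positive probability row vector $\nu$ with $\nu_i\ge1/2$. Put $\varpi=K^{-1}\sum_{l\ge0}\nu Q^l$. This is a positive probability vector, and entrywise
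\begin{equation}\label{eq:pi}
\varpi Q\le\varpi,\qquad\frac1K\sum_{l=0}^{K-1}(Q^l)_{ij}\le2\varpi_j .
\end{equation}
Let $\Pi=\operatorname{diag}(\varpi)$, $T=\Pi^{1/2}Q\Pi^{-1/2}$ and $p_k(j)=(Q^k)_{jj}=(T^k)_{jj}$. For a function $F$, let $[F]_j$ be the Euclidean norm of row $j$ of $F(T)$. Finally, set
\[
Z(z)=z^Kh_\delta(z)(1-h_\eta(z)).
\]

\emph{Step 1: a variance inequality.} Let $y\in\mathbb R^n$ and $k\ge1$. Consider the random variable that equals $y_l$ with probability $(Q^k)_{jl}$, and equals $0$ with the remaining probability. Bounding its variance from below by the contribution of $l=j$ gives
\[
p_k(j)\big((I-Q^k)y\big)_j^2\le\sum_l(Q^k)_{jl}y_l^2-(Q^ky)_j^2 .
\]
Multiply by $\varpi_j$, sum over $j$, and use $\varpi Q^k\le\varpi$. With $u=\Pi^{1/2}y$, we obtain
\begin{equation}\label{eq:var}
\sum_jp_k(j)\big((I-T^k)u\big)_j^2\le|u|^2-|T^ku|^2 .
\end{equation}
In particular, $T$ has spectral norm at most $1$. By von Neumann's inequality,
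\begin{equation}\label{eq:vn}
[F_1F_2]_j\le[F_1]_j\max_{|z|\le1}|F_2(z)|
\end{equation}
for $F_1,F_2$ analytic near the closed unit disc.

Applying \eqref{eq:var} to the columns of $T^l$ gives
\[
\sum_jp_k(j)\,[(1-z^k)z^l]_j^2\le\|T^l\|_F^2-\|T^{l+k}\|_F^2 .
\]
The left side is nonincreasing in $l$ by \eqref{eq:vn}. The sum of the right sides over $0\le l<K$ telescopes and is at most $kn$. Hence
\begin{equation}\label{eq:loops}
\sum_jp_k(j)\,[(1-z^k)z^K]_j^2\le\frac{kn}K .
\end{equation}

\emph{Step 2: reduction to the Frobenius norm.} Let $\|y\|_\infty\le1$, and put $y^{(l)}=Q^{K-l}\varphi(Q)y$ for $0\le l<K$. Von Neumann's inequality gives $|\Pi^{1/2}y^{(l)}|\le|\Pi^{1/2}y|\le1$. Thus $|(Z(Q)y^{(l)})_j|\le\varpi_j^{-1/2}[Z]_j$. For each $l$ we have $Q^KZ(Q)\varphi(Q)y=Q^lZ(Q)y^{(l)}$. Averaging over $l$, and using \eqref{eq:pi} and Cauchy--Schwarz, we get
\begin{equation}\label{eq:frob}
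\big|(Q^KZ(Q)\varphi(Q)y)_i\big|\le2\sum_j\varpi_j^{1/2}[Z]_j\le2\Big(\sum_j[Z]_j^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: one row.} We claim that, for every $j$,
\begin{equation}\label{eq:row}
[Z]_j^2\le64\delta+\frac2{\eta^2}\sum_{k\ge1}\frac{p_k(j)}{k^2(1+\delta)^k}\,[(1-z^k)z^K]_j^2 .
\end{equation}
For $0<a\le1$, put $G(a)=\sum_{k\ge1}p_k(j)(1+a)^{-k}$. Then
\[
h_a(T)_{jj}=\frac{a(1+G(a))}{1+a}.
\]
The column $u=h_a(T)e_j$ satisfies $e_j=u+a^{-1}(I-T)u$, so $h_a(T)_{jj}=u^\top e_j\ge|u|^2$. The same argument applies to $T^\top$. Thus both row $j$ and column $j$ of $h_a(T)$ have squared norm at most $h_a(T)_{jj}$, and
\begin{equation}\label{eq:res}
[h_a]_j^2\le h_a(T)_{jj},\qquad\big(h_a(T)^2\big)_{jj}\le h_a(T)_{jj}.
\end{equation}

If $G(\delta)\le1$, then $[Z]_j^2\le[h_\delta]_j^2\le2\delta$, and \eqref{eq:row} holds.

Suppose that $G(\delta)>1$. Since $G$ is continuous and $G(1)\le1$, there is $a\in(\delta,1]$ with $G(a)=1$. The numbers $q_k=p_k(j)(1+a)^{-k}$, $k\ge1$, then form a probability distribution. Expanding $h_a^2$ in its power series and using \eqref{eq:res}, we find
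\[
\frac{a^2}{(1+a)^2}\sum_kkq_k\le\big(h_a(T)^2\big)_{jj}\le\frac{2a}{1+a},\qquad\text{so}\qquad\sum_kkq_k\le\frac4a .
\]
Define
\[
\psi(z)=\sum_{k\ge1}q_k\frac{1+z+\dots+z^{k-1}}k ,
\]
which is analytic for $|z|<1+a$. We estimate $Z(1-\psi)$ and $Z\psi$ separately.

For $|z|\le1$ we have $|1-z^l|\le l|1-z|$, and hence $|1-\psi|\le2\min\{1,|1-z|/a\}$. By \eqref{eq:h},
\[
|Z(1-\psi)|\le|h_\delta(1-\psi)|\le\frac{2\delta}{\max\{a,|1-z|\}}\le\frac{4\delta}a|h_a| .
\]
Since $1/h_a$ is a polynomial, \eqref{eq:vn} and \eqref{eq:res} give
\[
[Z(1-\psi)]_j^2\le\frac{16\delta^2}{a^2}\cdot2a\le32\delta .
\]

For the other part, $1-h_\eta=(1-z)/(1+\eta-z)$ gives
\[
Z\psi=\frac{h_\delta(z)}{1+\eta-z}\sum_{k\ge1}\frac{q_k}k(1-z^k)z^K .
\]
The first factor is bounded by $1/\eta$ on the disc. By \eqref{eq:vn} and convexity,
\[
[Z\psi]_j^2\le\frac1{\eta^2}\sum_{k\ge1}\frac{q_k}{k^2}\,[(1-z^k)z^K]_j^2 .
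\]
As $q_k\le p_k(j)(1+\delta)^{-k}$, this proves \eqref{eq:row}.

\emph{Step 4: summation.} By \eqref{eq:row} and \eqref{eq:loops},
\[
\sum_j[Z]_j^2\le64n\delta+\frac{2n}{K\eta^2}\sum_{k\ge1}\frac1{k(1+\delta)^k}=64n\delta+\frac{2n\log(1+1/\delta)}{K\eta^2}.
\]
This bound does not depend on $i$, so \eqref{eq:frob} completes the proof.
\end{proof}

\subsection{The worst transient with reverse edges}

\begin{theorem}\label{th:2}
Consider the absolute velocity protocol with $\varepsilon=1-2\alpha\mu/\beta^2\ge0$, and let $n\ge3$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that every directed graph $\cG$ on $n$ vertices with weighted in-degrees at most $\mu$ satisfies
\[
\Gamma(\cG)\le C\min\{n^{1/4},\varepsilon^{-1/4}\}.
\]
In particular, this bound holds for $\Gamma_n$.
\item[(ii)] If $\xi\ge1$, there is $c>0$, depending only on $\zeta,\xi,\bar a,\bar a_r$, such that
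\[
\Gamma_n\ge c\min\{n^{1/4},\varepsilon^{-1/4}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:red} and \eqref{eq:easy}, it suffices to bound $\|f(P)\|_\infty$ for $\varepsilon\le1/2$ and $t\ge8$. By \eqref{eq:W} and Lemma~\ref{lem:2}(a), this norm is $O(\varepsilon^{-1/4})$ for all such $t$, and it is $O(n^{1/4})$ for $t\le n^2$. It remains to prove the bound $O(n^{1/4})$ for $t\ge n^2$.

Take $K$ and $\tilde f$ from Lemma~\ref{lem:2}, and put
\[
r=1-1/K,\qquad Q=rP,\qquad\delta=n^{-1/2},\qquad\eta=(n/t)^{1/2}.
\]
Write
\begin{equation}\label{eq:split}
f(P)=f(P)h_\eta(Q)+(f-\tilde f)(P)\big(I-h_\eta(Q)\big)+\tilde f(P)\big(I-h_\eta(Q)\big).
\end{equation}
The first term has norm $O(n^{1/4})$ by Lemma~\ref{lem:2}(c). The second has norm $O(1)$ by Lemma~\ref{lem:2}(b).

For the third term, define
\[
\varphi(z)=\delta^{-1}(1+\delta-z)\,z^{-2K}\tilde f(z/r).
\]
By Lemma~\ref{lem:2}(d), this is a real polynomial of degree at most $4K+1$, and $\tilde f(P)=Q^{2K}h_\delta(Q)\varphi(Q)$. We have $r^K\ge1/4$, $t^{-1/4}\le\delta$ and $1/K\lesssim\delta$. On $|z|=r$,
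\[
|1+\delta-z|\le|1-z/r|+\delta+1/K ,
\]
so Lemma~\ref{lem:2}(d) gives $|\varphi|\lesssim1$ there. The maximum principle for $\varphi(z)/z^{4K+1}$ on $|z|\ge r$ then gives $|\varphi|\lesssim r^{-4K-1}\lesssim1$ on the unit circle, and hence on the disc. By Lemma~\ref{lem:3}, the squared norm of the third term in \eqref{eq:split} is $O(n^{1/2}+\log n)$. This proves (i).

(ii) Since $\Gamma_n\ge1$, we may assume that $\min\{n,1/\varepsilon\}$ exceeds a constant depending only on $\zeta,\xi,\bar a,\bar a_r$. Use the graph of Lemma~\ref{lem:1}, and start from $x(0)=\bar y\circ\ell$, $w(0)=0$, where $\|\bar y\|_\infty\le1$. Let $f$ be the upper left entry of \eqref{eq:f}. At time $t$, the agents of layer $1$ are at position $(f(\hat P)\bar y)_1$.

Because $f(1)=1$, the mean of $x(t)$ under a stationary distribution of $P$ is constant in time. Hence $\min_ix_i(t)\le1$. Also $D(0)\le2$, so
\begin{equation}\label{eq:low}
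\Gamma_n\ge\tfrac12\big((f(\hat P)\bar y)_1-1\big).
\end{equation}

Identify $\bar y$ with an $m$-periodic function on $\mathbb Z$. Let $X_k$ be the Markov chain on $\mathbb Z$ that starts at $1$ and moves one step to the right, except that at multiples of $m$ it waits with probability $1-p$. Then
\[
(f(\hat P)\bar y)_1=\sum_kc_k\,\E\bar y(X_k),\qquad X_k=1+k-S_k,
\]
where $S_k$ counts the waits in the first $k$ steps. The $j$th lap ends when the chain reaches $jm+1$, at time $jm+V_j$. Here $V_j$ is a sum of $j$ independent geometric variables, each with mean $\chi=(1-p)/p$ and variance at most $p^{-2}$.

Let $\rho\in(0,1)$ be a small absolute constant, fixed below. Put
\[
\tau=p^2\rho^3/4,\qquad t=\min\{\tau m,1/\varepsilon\}^2,\qquad N=\lfloor t\rfloor,\qquad J=\lfloor N/(m+\chi)\rfloor .
\]
Then $t^{1/2}/m\le\tau$. By our initial assumption, we may suppose that $\varepsilon\le1/2$, $t\ge\max\{8,t_0\}$ and
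\[
2t^{-1/2}\le\tau,\qquad2\chi\le\rho t^{1/4}<m/8 .
\]

Let $J_-=\max\{J-1,0\}$ and $J_+=J+2$. Let $\Omega$ be the event that $|V_j-\chi j|\le\rho t^{1/4}$ for both $j=J_\pm$. By Chebyshev's inequality,
\[
\Pr(\Omega^c)\le\frac{2(t/m+2)}{p^2\rho^2t^{1/2}}\le\frac{4\tau}{p^2\rho^2}=\rho .
\]
On $\Omega$, either $J_-=0$ or lap $J_-$ ends before time $N-m/4$. Likewise, lap $J_+$ ends after time $N+m/4$. So on $\Omega$, for all $k\ge0$ with $|k-N|\le m/4$, we have $V_{J_-}\le S_k\le V_{J_+}$, and therefore
\begin{equation}\label{eq:delay}
|S_k-\chi J|\le2\rho t^{1/4}<m/4 .
\end{equation}

Take $y$ from Lemma~\ref{lem:2}(e). Define $\bar y(j)=y(j-1+\chi J)$ for the $m$ consecutive integers $j$ with
\[
N-m/2\le j-1+\chi J<N+m/2,
\]
and extend it periodically. Let $|k-N|\le m/4$. On $\Omega$, \eqref{eq:delay} shows that $X_k$ is one of these integers. Hence $\bar y(X_k)=y(k-S_k+\chi J)$, which is within $2\rho$ of $y(k)$. It follows that $|\E\bar y(X_k)-y(k)|\le4\rho$. For all other $k$, this difference is at most $2$.

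Parts (e), (a) and (b) of Lemma~\ref{lem:2} now give
\[
(f(\hat P)\bar y)_1\ge\frac{t^{1/8}}{C_0}-O(\rho t^{1/8})-O(m^{-1/2}t^{3/8})\ge\Big(\frac1{C_0}-O(\rho+\tau^{1/2})\Big)t^{1/8}.
\]
Since $\tau^{1/2}\le\rho$, a small absolute $\rho$ makes the right side at least $t^{1/8}/(2C_0)$. Finally, $t^{1/8}=\min\{\tau m,1/\varepsilon\}^{1/4}$ and $m\ge n/(2\zeta+2\xi)$. So \eqref{eq:low} proves (ii).
\end{proof}

\begin{remark}
For $\xi\ge1$, Theorems~\ref{th:1} and~\ref{th:2} cover all gains of the absolute velocity protocol.
\begin{itemize}
\item If $\beta^2/\alpha<2\mu$, then $\Gamma_n=\infty$ for large $n$.
\item If $\beta^2/\alpha=2\mu$, every admissible group reaches consensus, but $\Gamma_n$ has order $n^{1/4}$.
\item If $\beta^2/\alpha>2\mu$, then $\sup_n\Gamma_n$ is finite and has order $\varepsilon^{-1/4}$.
\end{itemize}
The sufficient condition of \cite{Wang} is thus exactly the condition for transients bounded independently of the group size. Overdamping, $\beta^2/\alpha\ge4\mu$, is not needed.
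\end{remark}

\subsection{The worst transient without reverse edges}

To isolate the effect of the reverse edges, we now forbid them. In this case $\mu=\zeta\bar a$.

\begin{theorem}\label{th:3}
Let $\xi=0$, and consider the absolute velocity protocol with $\varepsilon\ge0$. There are an absolute constant $C$ and a constant $c>0$ depending only on $\zeta$ such that, for all $n\ge3$,
\[
c\min\{n^{1/8},\varepsilon^{-1/4}\}\le\Gamma_n\le C\min\{n^{1/8},\varepsilon^{-1/4}\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} The matrix $P$ is lower triangular. So the Markov chain $X_l$ with transition matrix $P$ and $X_0=i$ changes state fewer than $n$ times. For $u\in\mathbb R^n$ and an integer $K\ge1$, put
\[
M_l=(P^{K-l}u)_{X_l}\quad(0\le l\le K),\qquad d_l=\big(P^{K-1-l}(I-P)u\big)_{X_l}\quad(0\le l<K).
\]
The sequence $M_l$ is a martingale, so $\E\sum_l(M_{l+1}-M_l)^2\le\|u\|_\infty^2$. Each $d_l$ has mean $(P^{K-1}(I-P)u)_i$ and modulus at most $\|(I-P)u\|_\infty$. If $X_{l+1}=X_l$, then $d_l=M_{l+1}-M_l$. Split $\sum_l|d_l|$ according to whether the chain moves, and apply Cauchy--Schwarz to the steps where it does not. This gives
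\begin{equation}\label{eq:dag}
\|P^{K-1}(I-P)u\|_\infty\le\frac nK\|(I-P)u\|_\infty+K^{-1/2}\|u\|_\infty .
\end{equation}

By \eqref{eq:red}, \eqref{eq:easy} and Lemma~\ref{lem:2}(a), it suffices to show that $\|f(P)\|_\infty\lesssim n^{1/8}$ for $\varepsilon\le1/2$ and $t\ge\max\{n,8\}$. Take $K$ and $\tilde f$ from Lemma~\ref{lem:2}, and let $\eta=t^{-1/2}$. Parts (b) and (c) give $\|f-\tilde f\|_W\lesssim1$ and $\|\tilde fh_\eta\|_W\lesssim1$. What remains of $f$ is
\[
\tilde f(1-h_\eta)=z^{K-1}(1-z)U,\qquad U=\eta^{-1}z^{1-K}\tilde fh_\eta .
\]
By part (d), $U$ is a power series. It satisfies $\|U\|_W\lesssim t^{1/2}$ and $\|(1-z)U\|_W\le2\|\tilde f\|_W\lesssim t^{1/8}$. Apply \eqref{eq:dag} to $u=U(P)y$ with $\|y\|_\infty\le1$. We obtain
\[
\|f(P)\|_\infty\lesssim1+nt^{-7/8}\lesssim n^{1/8}.
\]

\emph{Lower bound.} We may assume that $\min\{n,1/\varepsilon\}$ exceeds a constant depending only on $\zeta$. Use Lemma~\ref{lem:1} with $p=0$, and note that \eqref{eq:low} remains valid. Let $t=\min\{m/2,\varepsilon^{-2}\}$, take $y$ from Lemma~\ref{lem:2}(e), and put $\bar y_j=y(j-1)$. Then $(\hat P^k\bar y)_1=y(k)$ for $k<m$. By Lemma~\ref{lem:2}(b) with $R=m/2$,
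\[
(f(\hat P)\bar y)_1\ge\frac{t^{1/8}}{C_0}-2\sum_{k\ge m}|c_k|\ge\frac{t^{1/8}}{C_0}-O(1).
\]
The claim follows from \eqref{eq:low}.
\end{proof}

\begin{remark}
The examples above explain the two exponents. At $\varepsilon=0$, a suitably prepared wave is amplified by a factor of order $t^{1/8}$ after time $t$. In the acyclic example it travels for a time of order $n$. With reverse edges it circulates for a time of order $n^2$. Theorem~\ref{th:2}(i) shows that no graph gains more than a constant factor from longer times.
\end{remark}

\section{Conclusion}\label{sec:5}

For hierarchical groups with bounded numbers of neighbors, bounded weights and reverse edges, we determined exactly which gains are completely scalable. For the absolute velocity protocol with $\varepsilon\ge0$, the worst amplification of disagreement has order $\min\{n^{1/4},\varepsilon^{-1/4}\}$ when reverse edges are allowed, and order $\min\{n^{1/8},\varepsilon^{-1/4}\}$ when they are not. Any fixed positive margin therefore keeps transients bounded in groups of every size. The results concern fixed graphs and common gains, and the transient bounds concern $\kappa=0$. Sharp transient bounds for $\kappa>0$ or for agent-dependent gains are not addressed here.

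\end{document}
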